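# Finite Sample Family Wise Error Control for Stepwise Selection under Arbitrary Serial Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boosting with Multiple Testing (BMT) uses a Bonferroni type threshold to keep irrelevant time series out of a regression. Its guarantees are asymptotic and require a threshold exponent that depends on unknown constants. We give a stopping rule, based on time shifts of the candidates, under which the probability of ever admitting a noise variable is at most $\alpha$ at every sample size. The noise variables need only be independent of the other data and have jointly stationary increments. The outcome, signals and proxies are unrestricted, and the bound covers retesting and repeated selection over time. In stationary settings the rule preserves the fixed dimensional asymptotic results for BMT. With independent Gaussian signals it reaches the exact recovery boundary, including the constant, whatever the law of the noise. We also prove a self normalised tail inequality that holds for every stationary Gaussian sequence and, with a different constant, for sub Gaussian linear processes with any filter. It gives a second rule, which permits exponentially small levels and controls the admission of proxies whose signals have already entered.

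## 1 Introduction

A researcher who chooses regressors from hundreds of time series must expect some to fit by accident, and persistence makes such accidents more frequent (Yule, 1926). Penalised regression (Tibshirani, 1996) and greedy methods (Ing and Lai, 2011; Kozbur, 2020) guard against them through tuning and stopping rules. The OCMT procedure of Chudik et al. (2018) and the BMT procedure of Kapetanios, Sarafidis and Ventouri (2026, henceforth KSV) treat them as a multiple testing problem. BMT repeatedly admits the candidate with the largest absolute conditional $t$ ratio, provided that this ratio exceeds $\Phi^{-1}\{1-\alpha_0/(2r^{\delta})\}$, where $r$ candidates remain.

This threshold suggests that, with $\delta=1$, an irrelevant series enters with probability at most $\alpha_0$. KSV prove that the probability vanishes when the model is correctly specified, the signals are detectable, and $\delta$ exceeds a constant determined by unknown mixing, tail and eigenvalue bounds. They leave open finite sample control along adaptive paths, control under repeated use over time, and robustness of the selection step to autocorrelation.

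There are two obstacles. Conventional $t$ ratios between independent persistent series can be of order $\sqrt T$ (Phillips, 1986), so no fixed $\delta$ is always adequate. In addition, each stage gives the noise variables a new opportunity to enter. We show that this alone can take the error probability arbitrarily close to one, even for Gaussian white noise.

Our approach compares the selection path with time shifted copies of the candidates and keeps a single error budget for the whole path. It yields three sets of results.

First, we obtain family wise control in finite samples, with no model for the outcome and no moment or mixing condition on any series (Theorem 1). The noise may have heavy tails, long memory, unit roots, cointegration and arbitrary cross sectional dependence.

Second, we show that levels below the reciprocal of the sample length are unattainable under these assumptions, but become attainable for linear processes. The key is a tail inequality whose constants do not depend on the autocorrelations at all (Theorem 2). The resulting error bound adds across groups of candidates, which extends the guarantee to proxies along the entire path (Theorem 3).

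Third, we examine the cost. Under the stationary version of KSV's conditions, the first rule leaves BMT unchanged with probability tending to one (Theorem 4). With independent Gaussian signals, both rules recover the true model at the sharp signal strength without any choice of $\delta$ (Theorem 5).

Several ingredients have precedents. Time shift tests for one pair of stationary series are due to Harris (2020) and Yuan and Shou (2024), and the random placement of the observed statistic is due to Besag and Clifford (1989). Calibration by a maximum follows Westfall and Young (1993), and Novelli et al. (2019) apply it separately at each step of a greedy search. Stoppiglia et al. (2003) accumulate along a forward path the probability that an artificial regressor would have been preferred; see also Wu et al. (2007). Comparison with the path run without the null variables appears in Su (2018). Our second statistic is related to the variance estimators of Bartlett (1935) and Robinson (1998), whose justification is asymptotic. To our knowledge, the pathwise guarantees and the inequality in Theorem 2 are new.

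Section 2 defines the procedures, Section 3 states the results, and Section 4 concludes. Proofs are in the Appendix. The paper is theoretical and reports no simulations.

**Notation.** The positive constant $C$ may change between occurrences. We write $\Delta e_t=e_t-e_{t-1}$, and $\|\cdot\|$ is the Euclidean or spectral norm.

## 2 Setup

We observe an outcome $y_t$, controls $z_t$ that include a constant, and candidates $x_{jt}$, $j=1,\dots,n$. Only the results on power use the model

$$y_t=a'z_t+\sum_{j\in S}\beta_jx_{jt}+u_t,\qquad |S|=k. \tag{1}$$

Fix an integer $H\ge1$. For an interval of dates $I$, called a window, let $x_j^{(h)}=(x_{j,t+h})_{t\in I}$ for $|h|\le H$. Thus $H$ observations are reserved at each end of the sample.

The *plain* regression at a set $A$ regresses $y$ on the controls and the candidates in $A$. The *augmented* regression also includes $x_i^{(h)}$ for all $i\in A$ and $|h|\le H$, and is intended for strictly exogenous candidates. In either case $r_A$ is the residual vector, and $t^{(h)}_{j|A}$ is the conventional $t$ ratio obtained by adding $x_j^{(h)}$. Undefined ratios are set to zero.

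A *selection path* is a finite or infinite sequence of stages. Stage $s$ has a window $I_s$, a set $A_s$ of previously admitted candidates, and a threshold $c_s\ge0$. The candidate outside $A_s$ with the largest $|t^{(0)}_{j|A_s}|$ is admitted if this value exceeds $c_s$, with ties broken by index. The triple $(I_s,A_s,c_s)$ and the decision to end may depend in any way on $y$, $z$, the record of earlier admissions, and the series admitted. This covers BMT, its two retesting variants in KSV, and reruns of these on expanding or rolling windows.

**The counting rule.** Choose an integer $m$ with $1\le m\le H$. Draw $U$ uniformly from $\{0,\dots,H\}$, once and independently of the data. The placebo shifts are the nonzero integers in $[-U,H-U]$. At stage $s$ define the *bar*

$$b_s=\max\Big\{c_s,\ \max_{j\notin A_s}|t^{(0)}_{j|A_s}|\Big\}.$$

A placebo shift $h$ is *spent* at stage $s$ if $\max_{j\notin A_s}|t^{(h)}_{j|A_s}|\ge b_s$. If at least $m$ distinct shifts have been spent at stages $1,\dots,s$, halt permanently without making the admission of stage $s$.

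Randomisation can be avoided by using every nonzero shift in $[-H,H]$ with the same $m$. That version can only halt earlier, so it inherits the error bound below.

**The summation rule.** On a single window, put $V_h=r_A'x_j^{(h)}$ and

$$Q_{j|A}=\frac{2H\,V_0^2}{\sum_{|h|\le H}V_h^2}. \tag{2}$$

Start from $A=\varnothing$. At stage $s$, take the remaining candidate with the largest $Q_{j|A}$, breaking ties by index, and let $p_s=F(Q_{j|A})$, with $F$ given in Theorem 2. For a level $\alpha\in(0,1)$, admit this candidate if $n(p_1+\dots+p_s)\le\alpha$, and stop otherwise.

## 3 Theoretical Results

### 3.1 Assumptions

Let $G$ be a nonrandom set of candidates. Neither rule knows $G$.

**Assumption 1.** For $j\in G$,
$$x_{jt}=\sum_{i\in\Pi_j}c_{ji}x_{it}+e_{jt},$$
where $\Pi_j$ is a nonrandom subset of $G^c$. The array $\{\Delta e_{jt}:j\in G\}$ is independent of $\{y_t,z_t,x_{it}:i\notin G\}$. If plain regressions are used, every $\Pi_j$ is empty.

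**Assumption 2.** The vector process $(\Delta e_{jt})_{j\in G}$ is strictly stationary.

**Assumption 3.** One of the following holds for every $j\in G$.

(a) The process $\Delta e_{jt}$ is centred, stationary and Gaussian.

(b) We have $\Delta e_{jt}=\sum_{l\in\mathbb Z}\psi_{jl}\varepsilon_{j,t-l}$ with $\sum_l\psi_{jl}^2<\infty$. The $\varepsilon_{jt}$ are independent over $t$, with mean zero, variance one and $E\exp(\varepsilon_{jt}^2/\nu^2)\le2$.

A member of $G$ is a *noise variable* if $\Pi_j=\varnothing$, and otherwise a *proxy* for the variables in $\Pi_j$. Its admission is *spurious* if $\Pi_j$ is already contained in the conditioning set. Every admission of a noise variable is therefore spurious.

Independence is stronger than the orthogonality by which KSV define noise. In return, nothing is assumed about $y$, $z$ or the candidates outside $G$. Assumptions 2 and 3 are alternatives. Both concern increments, so the user need not know which series are integrated.

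### 3.2 Error control under stationarity

**Theorem 1.** *Under Assumptions 1 and 2, for any selection path subject to the counting rule,*
$$\Pr(\text{a member of }G\text{ is admitted, and the first such admission is spurious})\le\frac{m}{H+1}.$$
*In particular, if $G$ is the set of noise variables, the probability that any of them is admitted, at any stage or date, is at most $m/(H+1)$.*

The bound is attained when all candidates are noise, $c_1=0$, and the first stage maxima are positive and untied across shifts. The proof uses only the location invariance of the $t$ ratio when $G$ consists of noise. Any other location invariant score, for example from a quantile regression, can then replace it.

A budget for the whole path is needed because a separate correction at each stage fails.

**Proposition 1.** *Fix $J\ge1$ and let $n\asymp T^\kappa$, $\kappa>0$. There is a model (1) on $T$ dates with $2J$ nonrandom signals, independent $N(0,1)$ errors and independent $N(0,1)$ noise observations, in which BMT with $\delta=1$ admits noise with probability tending to $1-\exp\{-(J+1)\alpha_0\}$.*

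The example has nearly collinear signals, so it does not contradict KSV's theorems.

The smallest level in Theorem 1 is $1/(H+1)$. A restriction of this kind is unavoidable.

**Proposition 2.** *Suppose each candidate is observed at $L$ consecutive dates. Suppose a procedure selects noise with probability at most $\alpha$ whenever Assumptions 1 and 2 hold. Then on every data set it selects any given candidate with probability at most $\alpha L$.*

### 3.3 Error control for linear processes

The next inequality shows that linearity removes this restriction.

**Theorem 2.** *For a sequence $(V_h)$ and $H\ge1$, let $Q=2HV_0^2/\sum_{|h|\le H}V_h^2$. Then $\Pr(Q\ge x)\le F(x)$ for all $x>0$ in each of the following cases.*

*(a) The sequence is centred, stationary and Gaussian. Here $F(x)=1$ for $x\le1$ and*
$$F(x)=\sqrt x\,e^{(1-x)/2},\qquad x>1.$$

*(b) The sequence is a linear process as in Assumption 3(b). Here $F(x)=\min\{1,4e^{-x/(C\nu^4)}\}$ for an absolute constant $C$.*

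The bound in (a) is the usual Chernoff bound for a $\chi^2_1$ variable. Thus that bound survives replacing the unknown variance of $V_0$ by an average of neighbouring squares, however strongly the terms are correlated. White noise with large $H$ shows that the exponent $1/2$ cannot be improved.

**Theorem 3.** *Under Assumptions 1 and 3, the summation rule with the corresponding $F$ satisfies*
$$\Pr(\text{a member of }G\text{ is admitted, and the first such admission is spurious})\le\alpha|G|/n.$$

These bounds can be added over disjoint groups, which gives the following result.

**Corollary 1.** *Use augmented regressions. Suppose Assumptions 1 and 3 hold, with the same $F$, for the set of noise variables and for each proxy taken alone. With probability at least $1-\alpha$, the summation rule admits no noise variable and admits no proxy after its signals have entered.*

This covers KSV's composite proxy design, now with any number of signals and proxies, any coefficients, and arbitrary serial correlation in the measurement errors. It is a finite sample counterpart of their early stopping result.

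### 3.4 True model recovery

We first show that the counting rule does not interfere with BMT in the setting for which BMT was designed.

**Assumption 4.** Model (1) holds with bounded $\beta_j$, and $(z_t,x_t,u_t)$ is strictly stationary. The following hold with constants $C$, $\tau>0$ and $\rho<1$ that do not depend on $n$ or $T$.

(i) Each component $v_t$ satisfies $\Pr(|v_t|>a)\le C\exp(-a^\tau/C)$, and $\operatorname{Var}(x_{jt})\ge1/C$.

(ii) Each pair of components is jointly strongly mixing, with coefficient at most $C\rho^l$ at lag $l$.

(iii) For a set $K\supseteq S$, the vector $(z_t,x_{K,t},u_t)$ has dimension at most $C$, and its second moment matrix has eigenvalues at least $1/C$.

**Theorem 4.** *Let Assumption 4 hold, and use plain regressions on $D$ prespecified windows with lengths in $[T,T^\kappa]$. Suppose that $n,T\to\infty$ with $n,D\le T^\kappa$, and that*
$$H/\log T\to\infty,\qquad H\le T^{1/3},\qquad m/(H+1)\to\alpha>0.$$
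*There is a constant $B$ such that, if every $c_s\ge B\sqrt{\log(nD)}$, the probability that the counting rule halts at a stage $s$ with $A_1,\dots,A_s\subseteq K$ tends to zero.*

For stationary data with an intercept, KSV's fixed dimensional conditions imply Assumption 4. The set $K$ consists of the signals, or of the signals and finitely many proxies, and KSV show that their paths remain in $K$ with probability tending to one. Taking $D=1$ and $\delta$ large, their exact recovery, approximating model, retesting and oracle inference results all carry over. Larger $D$ covers reselection at every date over a polynomially long period.

Neither rule actually needs a threshold exponent. To examine sharp constants, we use a Gaussian model for the signals and leave the noise general.

**Assumption 5.** Model (1) holds on a window of length $T$, with $z_t=1$ and independent $N(0,\sigma^2)$ errors that are independent of all candidates. The signals are mutually independent, centred, stationary Gaussian series with unit variances. Their autocovariances satisfy $|\gamma_j(h)|\le\bar\gamma(h)$ for a fixed summable $\bar\gamma$. The other candidates are noise and satisfy Assumption 1.

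Let $v_j$ be the centred noise columns scaled to unit length, with $v_j=0$ for a constant column. Their Gaussian width is $\mathcal W=E_g\max_j|v_j'g|$, where $g\sim N(0,I_T)$. Write $\beta_{\min}=\min_{j\in S}|\beta_j|$.

**Theorem 5.** *Let Assumption 5 hold, fix $\epsilon>0$, and let $T\to\infty$.*

*(a) Let Assumption 2 hold. Let $w\to\infty$ be nonrandom, with $w\ge\sqrt{2\log k}$, $\Pr(\mathcal W\le w)\to1$ and $kw=o(\sqrt T)$. Run plain forward selection with $c_s=0$ and the counting rule, where $H\to\infty$ and $m/(H+1)\to\alpha>0$. If*
$$\sqrt T\,\beta_{\min}/\sigma\ge(1+\epsilon)\big(w+\sqrt{2\log k}\big), \tag{3}$$
*then the selected set equals $S$ with probability at least $1-\alpha-o(1)$.*

*(b) Let Assumption 3(a) hold and let $k$ be fixed. Suppose $\Lambda=\log(n/\alpha)\to\infty$, $H/\Lambda\to\infty$ and $H=o(\sqrt T)$. If $T\beta_{\min}^2/\sigma^2\ge2(1+\epsilon)\Lambda$, then the summation rule, plain or augmented, selects exactly $S$ with probability at least $1-\alpha-o(1)$.*

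The bound $\mathcal W\le\sqrt{2\log(2n)}$ always holds. With this choice of $w$, (3) is the exact recovery boundary $\sqrt{2\log n}+\sqrt{2\log k}$. That boundary is optimal even when all candidates are known to be independent Gaussian white noise (Ji and Jin, 2012; Ndaoud and Tsybakov, 2020). Robustness to the law of the noise therefore has no first order cost in this model. When the noise variables are strongly correlated with one another, $w$ can be much smaller, and the counting rule benefits automatically.

### 3.5 Comparison with other methods

The guarantees of KSV, Chudik et al. (2018) and Huang et al. (2025) for dependent data are asymptotic and rest on a specified model for the outcome. The selective tests of Fithian et al. (2015) are exact along a forward path, but require a parametric model such as the Gaussian linear model. The ordered testing rules of G'Sell et al. (2016) take valid independent null $p$ values as given. Model-X knockoffs (Candès et al., 2018) leave the outcome unrestricted and test conditional independence, but require the joint law of the candidates. Theorem 1 requires neither that law nor a model for the outcome.

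Our error criterion is narrower than exclusion of every zero coefficient. It permits the admission of a proxy whose signals are still missing, since such a proxy can carry information about the outcome. Excluding these admissions requires further conditions, such as KSV's dominance condition, or a retesting step.

## 4 Concluding Remarks

Stepwise selection among time series can be given a family wise error guarantee that holds in finite samples, along the entire path and over repeated use. Independence and stationarity of the noise increments are sufficient. Linearity additionally permits exponentially small levels and pathwise control for proxies. Two questions remain open: whether a comparable distribution free guarantee holds for the false discovery rate, and whether the delay of $H$ periods caused by the use of leads can be removed.

## Appendix A Theoretical Derivations

### A.1 Technical Lemmas

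The first lemma is the argument of Besag and Clifford (1989).

**Lemma 1.** *Let $(W_h)$ be strictly stationary with values in a totally ordered space, and let $U$ be independent of it and uniform on $\{0,\dots,H\}$. Then*
$$\Pr\big(\#\{h\in[-U,H-U]:W_h\le W_0\}\le m\big)\le m/(H+1),$$
*with equality if there are no ties.*

*Proof.* By stationarity, the probability is $(H+1)^{-1}$ times the expected number of $i\in[0,H]$ for which $\#\{h\in[0,H]:W_h\le W_i\}\le m$. If $m+1$ indices had this property, the one with the largest $W_i$ would violate it. Without ties, exactly $m$ have it. ∎

The next lemma contains the use of stationarity in Theorem 2.

**Lemma 2.** *Let $V=(V_h)_{|h|\le H}$ be centred and covariance stationary, with covariance matrix $\Sigma$. Let $\Gamma$ be the covariance matrix of $H$ consecutive terms. For $\theta>0$ define*
$$q=[\theta\Sigma(I+\theta\Sigma)^{-1}]_{00},\qquad d=\operatorname{tr}\{\theta\Gamma(I+\theta\Gamma)^{-1}\},\qquad \ell=\log\det(I+\theta\Sigma).$$
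*Then*
$$q=\min_b\{\theta\operatorname{Var}(V_0-b'V)+\|b\|^2\}\qquad\text{and}\qquad 2Hq\le2d\le\ell .$$

*Proof.* Let $\iota$ be the coordinate vector of $h=0$. The quadratic $\theta(\iota-b)'\Sigma(\iota-b)+\|b\|^2$ is minimised at $b=\theta\Sigma(I+\theta\Sigma)^{-1}\iota$, where it equals $q$.

In the same way, the $i$th diagonal entry of $\theta\Gamma(I+\theta\Gamma)^{-1}$ is the minimum for approximating the $i$th of $H$ consecutive terms by that block. Translate the block so that its $i$th term is $V_0$. It then lies inside $[-H,H]$, so its optimal coefficients are feasible in the problem defining $q$. Hence $q$ is at most each of these $H$ diagonal entries, and $Hq\le d$.

Let $P_-$ and $P_+$ be the coordinate projections onto $h<0$ and $h>0$. The map $M\mapsto\log\det(I+\Sigma^{1/2}M\Sigma^{1/2})$ is increasing and concave on positive semidefinite matrices. It equals $\log\det(I+2\theta\Gamma)$ at both $2\theta P_-$ and $2\theta P_+$. Since $\theta I\succeq\frac12(2\theta P_-+2\theta P_+)$,
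$$\ell\ge\sum_i\log(1+2\theta\lambda_i)\ge\sum_i\frac{2\theta\lambda_i}{1+\theta\lambda_i}=2d,$$
where $\lambda_i$ are the eigenvalues of $\Gamma$. The second inequality is $\log(1+a)\ge2a/(2+a)$ for $a\ge0$. ∎

We use two published inequalities.

*Hanson–Wright* (Rudelson and Vershynin, 2013, Theorem 1.1). For a vector $\varepsilon$ of innovations as in Assumption 3(b) and a fixed matrix $M$,
$$\Pr(|\varepsilon'M\varepsilon-\operatorname{tr}M|>a)\le2\exp\Big[-\frac1C\min\Big\{\frac{a^2}{\nu^4\|M\|_F^2},\frac{a}{\nu^2\|M\|}\Big\}\Big].$$
The inequality extends by truncation to the infinite sums used below.

*Liebscher* (1996, Theorem 2.1). Let $\xi_t$ be stationary and centred, with $|\xi_t|\le b$ and strong mixing coefficients $\alpha_\xi$. Let $\sigma_l^2$ bound the variance of sums of at most $l$ consecutive terms. For $l\le N$ and $a>4lb$,
$$\Pr\Big(\Big|\sum_{t=1}^N\xi_t\Big|>a\Big)\le4\exp\Big\{-\frac{a^2}{64N\sigma_l^2/l+8alb/3}\Big\}+\frac{4N}{l}\alpha_\xi(l).$$

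**Lemma 3.** *Assume the conditions of Theorem 4. Let $w_t$ be a centred component of $(z_t,x_t,u_t)$, and let $v_t$ be a centred component or the constant one. There is a constant $B_0$ such that, uniformly over these choices, the windows $I$ and $|h|\le H$,*
$$\Pr\Big(\Big|\sum_{t\in I}(v_tw_{t+h}-Ev_tw_{t+h})\Big|>B_0\sqrt{|I|\log(nD)}\Big)\le C(nD)^{-2}.$$

*Proof.* Suppose both series are centred. By exchanging their roles we may take $h\ge0$. Consider the covariance of $v_0w_h$ and $v_gw_{g+h}$ for $g\ge0$. If $g\ge h$, the covariance inequality for mixing sequences bounds it by $C\rho^{(g-h)/2}$. If $g<h$, separate the centred factor $v_0$ from the other three. Their joint moment is at most $C\rho^{g/2}$ in absolute value, and the product of the two means is at most $C\rho^h$.

Thus sums of $l$ consecutive products have variance at most $Cl$, uniformly in $h$. The same bound is immediate when $v_t=1$.

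Truncate the products at $b=(\log T)^{4/\tau}$. By the tail condition, the probability of any change and the resulting $L^2$ error are smaller than every power of $T$. Apply Liebscher's inequality to the centred truncated products with $l=\lceil2T^{1/3}\rceil$ and $a=\frac12B_0\sqrt{|I|\log(nD)}$. Their mixing coefficient at lag $l$ is at most $C\rho^{T^{1/3}}$. Also $lb=o(a)$ and $alb=o(|I|)$. The exponential term is therefore at most $4(nD)^{-B_0^2/C}$, and the other terms are smaller than every power of $T$. Take $B_0$ large. ∎

### A.2 Proof of Theorems

#### A.2.1 Proof of Theorem 1

Condition on $y$, $z$ and the candidates outside $G$. Run the selection path with the members of $G$ removed from the competition and without the counting rule. This reference path is now nonrandom. Denote its conditioning sets by $A_s^\circ$ and its bars by $b_s^\circ$.

For a shift $h$, let $M_s(h)$ be the largest absolute $t$ ratio obtained by adding $e_j^{(h)}$ to the reference regression at stage $s$, over $j\in G$ with $\Pi_j\subseteq A_s^\circ$. Put $M_s(h)=-1$ if there is no such $j$. For these $j$ and $|h|\le H$, the difference $x_j^{(h)}-e_j^{(h)}$ lies in the span of the regressors. The two columns therefore have the same $t$ ratio.

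Let $s(h)$ be the first reference stage with $M_s(h)\ge b_s^\circ$, and define
$$W_h=\big(s(h),\,-M_{s(h)}(h)\big),$$
with $W_h=(\infty,0)$ if there is no such stage. Order these pairs lexicographically. Every regression contains a constant, so $W_h$ is a fixed measurable function of the increments $(\Delta e_{j,t+h})_{j\in G,\,t\in\mathbb Z}$. By Assumptions 1 and 2, $(W_h)$ is strictly stationary.

Suppose that the first admission from $G$ occurs at stage $s^*$ and is spurious. By induction, the actual and reference paths have the same windows, conditioning sets and thresholds through stage $s^*$. For $s<s^*$ they also have the same bar, since a member of $G$ strictly above $b_s^\circ$ would have led to an earlier admission from $G$. At stage $s^*$ the actual bar is $M_{s^*}(0)\ge b^\circ_{s^*}$. In particular, $s(0)\le s^*$.

Take a placebo shift $h$ with $W_h\le W_0$. There are two cases.

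- If $s(h)<s^*$, then $M_{s(h)}(h)$ reaches the actual bar, so $h$ is spent at stage $s(h)$.
- Otherwise $s(h)=s(0)=s^*$ and $M_{s^*}(h)\ge M_{s^*}(0)$, so $h$ is spent at stage $s^*$.

The admission was made, so at most $m-1$ shifts had been spent. Counting $h=0$ as well,
$$\#\{h\in[-U,H-U]:W_h\le W_0\}\le m.$$
Lemma 1 bounds the conditional probability of this event by $m/(H+1)$. ∎

#### A.2.2 Proof of Propositions 1 and 2

*Proposition 1.* Let $v_1,\dots,v_J,w_1,\dots,w_J$ be orthonormal vectors orthogonal to the constant. Define $c$ by $2n\Phi(-c)=\alpha_0$, put $\eta=(c+T^{-1/4})/\sqrt T$, and set
$$x_{2i-1}=w_i+\eta v_i,\qquad x_{2i}=w_i,\qquad y=\sum_{i=1}^JT^{2(J+1-i)}v_i+u.$$
This has the form (1), because $v_i=(x_{2i-1}-x_{2i})/\eta$.

Consider the path without noise. Once the first $i-1$ pairs have entered, the normalised residual is $v_i+O_p(T^{-3/2})$. The ratio of $x_{2i-1}$ is then $c+T^{-1/4}+O_p(c/T)$, and the other signal ratios are $o_p(1)$. So $x_{2i-1}$ enters. At the next stage the residuals of $y$ and $x_{2i}$ are parallel up to an angle $O_p(T^{-3/2})$. Thus $x_{2i}$ enters with a ratio far above the noise ratios, whose maximum is $O_p(\sqrt{\log n})$.

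After all pairs have entered, the normalised residual $v_{J+1}$ depends only on $u$ and is orthogonal to $v_1,\dots,v_J$. There are thus $J+1$ stages with bar $c+o_p(1/c)$. At the $i$th of them, the noise ratios equal $v_i'x_j+O_p(\log n/\sqrt T)$, uniformly in $j$. Given $u$, the $(J+1)(n-2J)$ variables $v_i'x_j$ are independent standard normals. A perturbation of $c$ by $o(1/c)$ changes the normal tail by a factor $1+o(1)$. The probability that no noise enters is therefore
$$(1-\alpha_0/n)^{(J+1)(n-2J)}+o(1)\to e^{-(J+1)\alpha_0}.\qquad∎$$

*Proposition 2.* Fix a data set and a candidate $j$. Keep all other series fixed at their observed values. Extend $x_j$ periodically with period $L$ and shift it by a uniformly random number of dates. The resulting series is stationary and independent of the rest, so it is noise. The original data set occurs with probability at least $1/L$. If $j$ is selected on that data set with probability $\pi$, then $\pi/L\le\alpha$. ∎

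#### A.2.3 Proof of Theorem 2

Assume $\operatorname{Var}(V_0)>0$, since otherwise $Q=0$. We use the notation of Lemma 2.

(a) Let $x>1$. As a function of $\theta$, $\ell$ increases continuously from zero to infinity. Choose $\theta$ so that $\ell=x-1$. Lemma 2 gives $2Hq\le x-1$.

Tilting the law of $V$ by $\exp(-\theta\|V\|^2/2)$ has normalising constant $e^{-\ell/2}$. It produces a centred Gaussian law under which $\theta\operatorname{Var}(V_0)=q$. The exponential Markov inequality, applied as in Dasgupta and Gupta (2003) for independent terms, gives
$$\Pr(Q\ge x)\le E\exp\Big\{\frac\theta2\Big(\frac{2HV_0^2}{x}-\|V\|^2\Big)\Big\}=e^{-\ell/2}\Big(1-\frac{2Hq}{x}\Big)^{-1/2}\le\sqrt x\,e^{(1-x)/2}.$$

(b) Since $Q\le2H$, assume $x\le2H$. The process has a nonzero spectral density, so $\Gamma$ is positive definite and $d$ increases from zero to $H$. Choose $\theta$ so that $d=x/8$. Let $b$ be the minimiser in Lemma 2 and put $R=V_0-b'V$. Then
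$$\|b\|^2\le\frac{x}{8H},\qquad \theta\operatorname{Var}(R)\le\frac{x}{8H}.$$
On $\{Q\ge x\}$,
$$|R|\ge|V_0|-\|b\|\|V\|\ge\sqrt{x/(8H)}\,\|V\|,$$
so $R^2\ge\theta\|V\|^2\operatorname{Var}(R)$. Here $\operatorname{Var}(R)>0$, because $\Sigma$ is positive definite and $\|b\|<1$. Therefore
$$\Pr(Q\ge x)\le\Pr\{R^2\ge(d/2)\operatorname{Var}(R)\}+\Pr(\theta\|V\|^2<d/2).$$

The variable $R$ is a linear form in the innovations. Its sub Gaussian tail bounds the first term by $2e^{-d/(C\nu^2)}$.

For the second term, write $(V_1,\dots,V_H)'=\Psi\varepsilon$, where $\Psi\Psi'=\Gamma$, and let $M=\theta\Psi'(I+\theta\Gamma)^{-1}\Psi$. Then
$$\theta\|V\|^2\ge\varepsilon'M\varepsilon,\qquad \operatorname{tr}M=d,\qquad\|M\|\le1,\qquad\|M\|_F^2\le d.$$
The Hanson–Wright inequality bounds the second term by $2e^{-d/(C\nu^4)}$. Since $\nu\ge1$, the result follows. ∎

#### A.2.4 Proof of Theorem 3

Condition on $y$, $z$ and the candidates outside $G$. Fix $A\subseteq G^c$ and $j\in G$ with $\Pi_j\subseteq A$. The vector $r_A$ is nonrandom and orthogonal to every $x_i^{(h)}$ with $i\in\Pi_j$. Hence $V_h=r_A'e_j^{(h)}$.

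The entries of $r_A$ sum to zero. Summation by parts therefore expresses $V_h$ as a fixed finite linear filter of $\Delta e_{j,t+h}$. So $(V_h)$ satisfies the relevant hypothesis of Theorem 2, and
$$\Pr\{F(Q_{j|A})\le\lambda\}\le\lambda,\qquad 0\le\lambda\le1. \tag{4}$$

Run the summation rule without the members of $G$, keeping the same $n$. This reference path is nonrandom. Let $A_s^\circ$ and $p_s^\circ$ be its sets and $p$ values, including those of the stage at which it stops. Put $p_s^\circ=1$ if no candidate remains. Define
$$\lambda_s=\min\Big\{p_s^\circ,\ \frac\alpha n-\sum_{s'<s}p^\circ_{s'}\Big\}.$$
We have $\lambda_s=p_s^\circ$ before the last stage, and the last $\lambda_s$ is the unused budget. Hence $\sum_s\lambda_s=\alpha/n$.

Suppose $j$ is the first member of $G$ to be admitted, at stage $s$. The earlier stages agree with the reference path. Candidate $j$ must do at least as well as the reference winner and must fit within the remaining budget. Thus $F(Q_{j|A_s^\circ})\le\lambda_s$. If the admission is spurious, (4) applies. Summing over $s$ and $j\in G$ gives $\alpha|G|/n$. Corollary 1 follows by adding this bound over the disjoint groups. ∎

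#### A.2.5 Proof of Theorem 4

Let $X_*$ be the data matrix of $(z_t,x_{K,t},u_t)$ on a window $I$. By Lemma 3 with $h=0$, the matrix $X_*'X_*/|I|$ converges to its expectation uniformly over the $D$ windows. With probability tending to one, for every window and every $A\subseteq K$,
$$r_A=X_*\vartheta_A,\qquad \|\vartheta_A\|\le C,\qquad \|r_A\|^2\ge|I|/C.$$
The last bound holds because the coefficient of $u$ in $\vartheta_A$ is one.

Choose $C_1$ so that mixing gives $|\operatorname{Cov}(v_t,x_{j,t+h})|\le T^{-\kappa}$ for every component $v_t$ whenever $|h|\ge C_1\log T$. Fix such a shift, and let $\tilde x_j$ be the centred version of $x_j^{(h)}$. Apply Lemma 3 and take a union over candidates and windows. Outside an event of probability $O\{1/(nD)\}$,
$$\|X_*'\tilde x_j\|\le C\sqrt{|I|\log(nD)},\qquad\|\tilde x_j\|^2\ge|I|/C$$
for every $j$ and $I$.

The partial correlation of $\tilde x_j$ with $y$, given the controls and any $A\subseteq K$, is then at most $C\sqrt{\log(nD)/|I|}$ in absolute value. Hence $|t^{(h)}_{j|A}|<B\sqrt{\log(nD)}$ for a large enough $B$, and $h$ is not spent at any stage with $A_s\subseteq K$.

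By Markov's inequality, the number of shifts spent at such stages is at most $2C_1\log T+o_p(H)=o_p(H)$. This is below $m$ with probability tending to one. ∎

#### A.2.6 Proof of Theorem 5

Normalise $\sigma=1$. By Theorems 1 and 3, it suffices to show that, with probability tending to one, the rule does not stop while the selected set is a proper subset of $S$. Let $M_A$ be the residual maker of the regression at $A$.

(a) Centre all columns, and let $\widehat\Sigma=X_S'X_S/T$. By the Hanson–Wright inequality, the entries of $\widehat\Sigma-I$ are uniformly $O_p(w/\sqrt T)$. Its largest absolute row sum is therefore $o_p(1)$.

Let $\widehat\beta$ and $\widehat u$ be the least squares coefficients and residuals in the true model. Given $X_S$, the vector $\widehat\beta-\beta$ is $N(0,\widehat\Sigma^{-1}/T)$. Hence, by (3), with probability tending to one,
$$\sqrt T\|\widehat\beta-\beta\|_\infty\le\sqrt{2\log k}+o_p(w),\qquad\sqrt T\min_j|\widehat\beta_j|\ge(1+\epsilon/2)w. \tag{5}$$

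For $A\subsetneq S$, put $R=S\setminus A$ and $B_A=\|\widehat\beta_R\|_\infty$. We have $r_A=\widehat u+X_S\vartheta$, where
$$\vartheta_R=\widehat\beta_R,\qquad \vartheta_A=-\widehat\Sigma_{AA}^{-1}\widehat\Sigma_{AR}\widehat\beta_R.$$
The row sum bound gives $\|\vartheta_A\|_\infty=o_p(1)B_A$, uniformly in $A$.

At a given $A$, the absolute $t$ ratio of a column $v$ is an increasing function of the score $|v'r_A|/\|M_Av\|$. Since $X_S'r_A=T\widehat\Sigma\vartheta$, the best remaining signal has score at least
$$(1-o_p(1))\sqrt T\,B_A, \tag{6}$$
uniformly in $A$.

Now take any sequence of shifts with $|h|\to\infty$. Let $v$ range over the shifted candidate columns, centred and scaled to unit length. By stationarity, the width of the shifted noise columns is at most $w$ with probability tending to one. The signals are independent of these columns and have covariance matrices bounded by $CI$. Gaussian comparison and concentration therefore give $\max_{i\in S}|v'x_i|=O_p(w)$, uniformly over the noise columns.

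If $v$ comes from signal $j$, the Hanson–Wright inequality gives the same bound for $i\ne j$. It also gives $|v'x_j|\le\sqrt T\bar\gamma(h)+O_p(w)$. Thus
$$\max_v\|X_S'v\|_1\le\sqrt T\bar\gamma(h)+O_p(kw)=o_p(\sqrt T).$$
It follows that $\|M_Av\|=1-o_p(1)$ uniformly in $A$ and $v$. Gaussian concentration in $u$, applied separately to the noise and signal columns, gives $\max_v|v'u|\le w+O_p(1)$.

Since
$$v'r_A=v'u+v'X_S\{\vartheta-(\widehat\beta-\beta)\},$$
(5) shows that every shifted score is at most $\{(1+\epsilon/2)^{-1}+o_p(1)\}\sqrt T\,B_A$. This is smaller than (6).

The probability that shift $h$ reaches the best signal at some $A\subsetneq S$ thus tends to zero along every sequence with $|h|\to\infty$. The expected number of shifts in $[-H,H]$ that do so is consequently $o(H)$. By Markov's inequality, with probability tending to one fewer than $m$ shifts are spent at stages with $A_s\subsetneq S$.

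(b) There are finitely many sets $A\subsetneq S$, so fix one. Let $j$ be the missing signal with the largest absolute coefficient, and put $b=|\beta_j|$. Write $V_h=Y_h+N_h$, where
$$Y_h=\sum_{i\in S\setminus A}\beta_i\,x_i'M_Ax_j^{(h)},\qquad N_h=u'M_Ax_j^{(h)}.$$

The projection $I-M_A$ has rank $O(H)$ and is independent of the missing signals. Hence $x_i'(I-M_A)x_j^{(h)}$ has second moment $O(H^2)=O(T)$. It follows that
$$E\{Y_h-T\beta_j\gamma_j(h)\}^2\le Cb^2T.$$
Thus $\|Y\|=O_p(bT)$. Since $N_0=O_p(\sqrt T)$ and $\sqrt T\,b\to\infty$, we also have $|V_0|=bT\{1+o_p(1)\}$.

Given the candidates, $N$ is centred Gaussian, and its covariance matrix is bounded by the Gram matrix of the shifts of $x_j$. That matrix has trace $2HT\{1+o_p(1)\}$ and spectral norm $O(T)+O_p(H\sqrt T)=O_p(T)$. Chebyshev's inequality gives $\|N\|\le\sqrt{2HT}\{1+o_p(1)\}$. Therefore
$$Q_{j|A}^{-1/2}=\frac{\|V\|}{\sqrt{2H}\,|V_0|}\le\frac{1+o_p(1)}{\sqrt T\,b}+O_p(H^{-1/2})\le\frac{1+o_p(1)}{\sqrt{2(1+\epsilon)\Lambda}}.$$

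So $Q_{j|A}\ge(2+\epsilon)\Lambda$ with probability tending to one, and $F(Q_{j|A})=o_p(\alpha/n)$. The winner at $A$ has a $p$ value no larger than this. Since $k$ is fixed, with probability tending to one the budget is not exhausted while the selected set is a proper subset of $S$. ∎
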